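# On the Computational Power of a Single Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with one layer are the standard example of a weak attention model, while proofs of Turing completeness use deeper or modified architectures. We study what one fixed layer can compute when it may generate a chain of thought. We show that a single softmax attention head with the standard rotary positional encoding is Turing complete. It needs no feed-forward block, feeds back only tokens from a finite vocabulary, and tolerates inverse-polynomial errors in its logits. We also study the cost of having one layer under this error tolerance. Comparing two strings takes exponentially many tokens, and chains of exponential length capture exactly PSPACE. Every Turing machine can be simulated with polynomial slowdown if attention scores at position $t$ are scaled by $t^{\varepsilon}$, for any $\varepsilon>0$, but not if they are scaled by $t^{o(1)}$.

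## 1 Introduction

Much of the theory of Transformers concerns models with one layer. Such models cannot compose functions or solve the induction heads task unless their size grows with the input (Peng et al., 2024; Sanford et al., 2024). Without a feed-forward block, they are often described as tables of bigrams and skip-trigrams (Elhage et al., 2021).

Deeper Transformers are Turing complete when they can generate intermediate steps (Pérez et al., 2019; Merrill & Sabharwal, 2024; Jiang et al., 2026). Depth has a clear role in the usual construction: one layer computes the address of a tape cell, and a later layer retrieves its contents. With one layer, each query and each key depends on a single token and its position, so a computed address cannot enter the attention scores. With softmax and fixed weights, moreover, no position receives more than an $O(1/t)$ share of the attention at time $t$. This raises the question of whether a chain of thought can compensate for these restrictions, or whether universality requires a second layer.

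Our main result is that **one layer with one softmax head is Turing complete**, even without a feed-forward block (Theorem 3.3). The only positional information it uses is the first frequency of the rotary encoding of Su et al. (2021). The idea is to use time as the address. The model cannot compute a query, but it can wait until the rotation has turned a fixed query in the required direction. The numbers of layers and heads are optimal, and some positional information is necessary (Proposition 3.1).

We then study the length of the chain of thought. One head simulates Turing machines with polynomial slowdown when its inverse temperature grows polynomially with the position (Theorem 4.1). With subpolynomial growth this is impossible in one layer, for any number of heads and any feed-forward block (Theorem 4.2). These results give characterizations of P and PSPACE (Corollary 4.3).

The body of the paper gives the statements and the main ideas. Complete proofs are in the appendix.

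**Background work.** Pérez et al. (2019) proved Turing completeness with hard attention, one encoder layer and three decoder layers. We use their technique of summing increments by uniform attention, and their observation that attention without positions is invariant under permutations. Merrill & Sabharwal (2024) characterized P by multi-layer decoders with hard attention and polynomial chains of thought.

The closest result is that of Jiang et al. (2026). They prove Turing completeness for softmax Transformers by simulating counter machines, with a specially designed relative positional encoding for arbitrary inputs. Like them, we store counters as numbers of generated tokens. The new difficulty is to recover the input with one layer and the standard encoding.

Other constructions draw on additional resources. Bhattamishra et al. (2020) and Yin & Gao (2026) feed vectors back to the model instead of tokens. Brösamle & Eckstein (2026) let the model grow with a bound on the computation. Li & Wang (2025) use a sliding window as a queue, with the window length chosen from the space that the computation needs, and Li et al. (2026) remove the positional encoding from that setting. Barceló et al. (2025) characterize the number of steps needed by one-layer decoders with hard attention whose parameters depend on the input length. In our results one finite model serves all inputs.

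Our lower bound combines a communication argument, as in Peng et al. (2024), with the polynomial approximation of softmax used by Alman & Song (2023). Lowering the temperature to imitate hard attention is a known device (Yang et al., 2024).

## 2 Preliminaries

Inputs are binary strings. A *decoder* has a finite vocabulary $\Gamma\supseteq\{0,1,\#\}$ and maps every nonempty string $x_1\cdots x_t$ over $\Gamma$ to a vector of *logits* in $\mathbb R^\Gamma$. Some tokens outside $\{0,1,\#\}$ are designated as accepting, and others as rejecting.

**Definition 2.1.** Let $c\ge1$ and $w\in\{0,1\}^n$. A *$c$-run* on $w$ is a sequence $x_1x_2\cdots$ that begins with $w\#$ and in which, for $t\ge n+1$, the logit of $x_{t+1}$ on $x_1\cdots x_t$ is within $t^{-c}$ of the largest logit. The run ends at its first accepting or rejecting token, and is infinite if there is none.

Greedy decoding produces a $c$-run for every $c$. Greedy decoding from logits computed with error at most $t^{-c}/2$ also produces a $c$-run. We require correctness on all $c$-runs, which expresses that $O(\log t)$ bits of each logit suffice.

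**Definition 2.2.** A decoder *recognizes* a language $L$ if, for some $c$, every $c$-run on a word in $L$ accepts and no $c$-run on another word does. It *decides $L$ within $T(n)$ steps* if, in addition, these runs have length at most $T(n)$ on words of length $n$. A class of decoders is *Turing complete* if every recursively enumerable language is recognized by one of them.

A decoder *simulates* a Turing machine $M$ if every $2$-run on $w$ accepts, rejects or is infinite according as $M$ accepts, rejects or runs forever on $w$.

We write $\|x\|$ for the distance from $x\in\mathbb R$ to $2\pi\mathbb Z$. We need one result from number theory.

**Theorem 2.3 (Mahler, 1953).** *For all integers $p,q\ge2$ we have $|\pi-p/q|>q^{-42}$.*

It follows that
$$\|p\|\ge p^{-41}\qquad\text{for every integer }p\ge1. \tag{1}$$
Indeed, let $2\pi k$ be the multiple of $2\pi$ nearest to $p$. If $k=0$, then $\|p\|\ge1$. Otherwise $2\le 2k\le p$, and $\|p\|=2k\,|\pi-p/(2k)|>(2k)^{-41}$.

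## 3 The one-layer architecture

A *one-layer decoder* has an embedding $f:\Gamma\to\mathbb Q^d$, frequencies $\theta_1,\dots,\theta_m$, finitely many heads and an output map $\Phi$. The frequencies are real numbers computable in polynomial time. The standard ones are $\theta_i=10000^{-(i-1)/m}$, so that $\theta_1=1$. Let $R$ be the block-diagonal matrix that rotates the $i$-th coordinate plane of $\mathbb R^{2m}$ by $\theta_i$.

A head has matrices $W_Q,W_K\in\mathbb Q^{2m\times d}$ and $W_V\in\mathbb Q^{d\times d}$. On $x_1\cdots x_t$ it computes
$$s(t,j)=\big\langle R^tW_Qf(x_t),\,R^jW_Kf(x_j)\big\rangle,\qquad
\operatorname{Att}=\frac{\sum_{j\le t}e^{\beta(t)s(t,j)}\,W_Vf(x_j)}{\sum_{j\le t}e^{\beta(t)s(t,j)}}. \tag{2}$$
The *inverse temperature* $\beta$ is a nondecreasing function with values in $[1,\infty]$. Ordinary softmax is $\beta=1$, and we use it throughout this section. The value $\infty$ means hard attention, which averages over the positions of largest score.

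The logits are $\Phi\big(f(x_t)+\sum_{\text{heads}}\operatorname{Att}\big)$, where $\Phi$ is a feed-forward ReLU network with rational weights. This covers the usual feed-forward block, its residual connection and the unembedding.

We call a one-layer decoder *minimal* if it has one head, $m=1$, $\theta_1=1$, and $\Phi$ is linear. Without this last head, the next token would depend only on the current one, and the input would be ignored.

### 3.1 Decoders without rotations

If all frequencies are zero, the decoder has no positional encoding.

**Proposition 3.1.** *One-layer decoders without positional encoding recognize exactly the recursively enumerable languages that are closed under permuting the symbols of a word.*

Not every positional encoding removes this limitation. ALiBi (Press et al., 2022) uses no rotation and subtracts $\lambda(t-j)$ from $s(t,j)$, with a slope $\lambda>0$ for each head.

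**Proposition 3.2.** *No one-layer decoder with ALiBi recognizes the language of words that begin with $1$.*

### 3.2 Rotary encodings and completeness of one head

**Theorem 3.3.** *Minimal decoders with ordinary softmax are Turing complete. More precisely, every Turing machine $M$ is simulated by a minimal decoder. If $M$ halts on a word of length $n\ge2$ using space $S$, then every $2$-run on that word has length $2^{O(S+n\log n)}$.*

*Proof sketch.* A token with query zero attends uniformly. It therefore sees the sum of all values so far, divided by $t$. Tokens can thus act as instructions of a counter machine, with the choice of the next token performing the zero test.

A token with a fixed nonzero query instead learns the sign of
$$\sum_j\sigma_j\,e^{\cos(t-j)}.$$
The sum ranges over the input and over any *marks* that the decoder has written, and $\sigma_j=\pm1$. It depends on the positions only modulo $2\pi$. The counter machine finds a large integer $q$ very close to a multiple of $2\pi$. A token at position $rq+j$ then behaves almost like a token at position $j$.

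To test whether the input is $u$, the decoder writes the negation of $u$ at the phases of the input positions. If the guess is right, the two copies cancel. If it is wrong, they leave a residue of size at least $2^{-O(n\log n)}$ at some phase, because the kernel $e^{\cos x}$ is strictly positive definite. Two further marks at almost equal phases provide a threshold that detects this residue. The decoder tries all $u$ and then simulates $M$ on its counters. ∎

Applying the theorem to a universal machine gives the following.

**Corollary 3.4.** *There is a fixed minimal decoder for which it is undecidable whether greedy generation from a given prompt terminates.*

### 3.3 Relation to practical models

A minimal decoder is a rotary attention head in which all but two rows of $W_Q$ and $W_K$ vanish. Its weights, vocabulary and temperature do not depend on the input. We omit normalization layers and absorb the usual constant scaling of scores into $W_Q$. We idealize in two further ways: the context is unbounded, and the precision grows logarithmically with its length. The chains of thought in Theorem 3.3 are very long, and we show next that exponential length cannot be avoided.

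## 4 The length of the chain of thought

Sharper attention makes one head efficient.

**Theorem 4.1.** *For every $\varepsilon>0$ and every Turing machine $M$, there is a minimal decoder that simulates $M$ whenever $\beta(t)\ge t^\varepsilon$ for all $t$, and in particular with hard attention. If $M$ halts after $T$ steps on a word of length $n$, then every $2$-run on that word has length $(n+T+2)^{O(1)}$.*

*Proof sketch.* The head can now isolate the mark whose phase is nearest to the current phase. The circle becomes a write-once memory, and the decoder reaches a cell by waiting a polynomial number of steps. It fills this memory with the computation tableau of $M$. ∎

For the converse, let $\mathrm{EQ}=\{uu: u\in\{0,1\}^*\}$.

**Theorem 4.2.** *Suppose that a one-layer decoder with $m$ frequencies and finite $\beta$ decides $\mathrm{EQ}$ within $T(\cdot)$ steps. Then*
$$\beta(T(2n))+\log T(2n)=\Omega\big(n^{1/(m+1)}\big).$$

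*Proof sketch.* Put $T=T(2n)$. The exponential in (2) can be replaced by a polynomial of degree $r=O(\beta(T)+\log T)$. The past then matters only through $O(r^m)$ Fourier coefficients, each known to $O(r)$ bits. These coefficients must distinguish all $2^n$ first halves. ∎

With ordinary softmax, EQ therefore needs $2^{n^{\Omega(1)}}$ steps, and $2^{O(n\log n)}$ steps suffice by Theorem 3.3. A lower bound of the same form holds for the logarithmic scaling of Chiang & Cholak (2022). No $\beta(t)=t^{o(1)}$ permits polynomially many steps.

**Corollary 4.3.** *The following hold both for one-layer decoders and for minimal decoders.*

1. *With $\beta=1$, the languages decided within $2^{n^{O(1)}}$ steps are exactly those in* PSPACE.
2. *With $\beta(t)=t$, the languages decided within $n^{O(1)}$ steps are exactly those in* P.

## 5 Final Remarks and Future Work

One softmax head is enough for universal computation. Within one layer, additional heads and feed-forward blocks do not remove the exponential slowdown, whereas a polynomially growing inverse temperature does.

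Three questions remain. For minimal decoders, the logarithm of the optimal number of steps for EQ lies between $\Omega(\sqrt n)$ and $O(n\log n)$, and we do not know its order. Our impossibility results use the error tolerance in Definition 2.1, so they do not cover decoders that depend on exact comparison of extremely close logits. Finally, our constructions show that suitable weights exist, and say nothing about whether training finds them.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.3

We first define a class of programs that minimal decoders can execute. We then give the construction, using four lemmas that are proved in Section A.1.3. The first three lemmas hold for every $\beta$.

#### A.1.1 Programs

A *program* has finitely many instructions and finitely many integer counters, initially zero. Each input symbol adds to the counters a fixed integer vector that depends only on that symbol. Input position $j$ is *marked* with the sign $\sigma_j=2w_j-1$.

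From position $n+1$ on, one instruction is executed at each position. The instructions *accept* and *reject* end the execution. Every other instruction $g$ adds a fixed integer vector to the counters and passes control to one of two successors, $g^+$ or $g^-$. These instructions are of three kinds.

- A *count* goes to $g^+$ if a specified counter is now at least $1$, and to $g^-$ otherwise. The initial instruction is a count.
- A *write* does the same, and also marks its position $t$ with a sign $\sigma_t$ specified by the instruction.
- A *read* at position $t$ chooses its successor by the sign of
$$a_t=\frac{\sum_{j\le t\text{ marked}}\sigma_j\,e^{\beta(t)\cos(t-j)}}{\sum_{j\le t\text{ marked}}e^{\beta(t)\cos(t-j)}+|\{j\le t\text{ unmarked}\}|}. \tag{3}$$
If $|a_t|\le t^{-2}$, either successor may be taken.

**Lemma A.1.** *For every program there is a minimal decoder, independent of $\beta$, whose $2$-runs all follow executions of the program, with one token per instruction.*

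We use the classical simulation of tapes by counters (Minsky, 1967; Fischer et al., 1968). A tape is a pair of stacks, and a stack is stored as the digits of a counter in a fixed base. A push multiplies by the base and a pop divides by it, using an auxiliary counter. One step of a Turing machine that uses $s$ cells thus costs $2^{O(s)}$ count instructions.

We also need a *block simulation*. Suppose that a tape has at most $Cb$ cells, where $C$ is a constant and $b$ is held in a counter. Cut the tape into $C$ blocks of $b$ cells, give each block its own two stacks, and keep the index of the current block in the finite control. A step now costs $2^{O(b)}$ instructions. The constant in the exponent depends on the tape alphabet but not on $C$.

#### A.1.2 Details of the construction

**Addressing by time.** Integers close to $2\pi\mathbb Z$ occur often.

**Lemma A.2.** *For every integer $L\ge1$, any $(8L)^{43}$ consecutive integers include some $q$ with $\|q\|\le1/L$.*

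Such integers can be found by trial. Indeed, $\|q\|$ can be computed to within $2^{-p}$ in time polynomial and space linear in $p+\log q$, by evaluating Machin's series for $\pi$ in fixed-point arithmetic.

A *controller* is a deterministic Turing machine that receives $n$ in binary and $b$ in unary. It may issue *requests* $\operatorname{write}(j,\sigma)$ and $\operatorname{read}(j)$, and the latter returns a sign. We call $j$ the *address*. For the pairs $(n,b)$ on which it is used, we require that, whatever the answers, the controller halts, uses space $O(b)$, and issues at most $2^b$ requests, all with $1\le j\le2^b$.

**Lemma A.3.** *For every controller there are a constant $b_0$ and a subprogram with the following property. Suppose the subprogram is entered at a position at most $2^b$, with $n$ and $b\ge b_0$ in counters. Then it simulates the controller and finishes by position $2^{O(b)}$. Each request with address $j$ is served by one read or write instruction, at a position $t$ with*
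$$t\ge2^b\qquad\text{and}\qquad\|t-j\|\le2^{-b}.$$
*All other instructions that it executes are counts.*

**Separating inputs.** From now on $\beta=1$. Let $\kappa(x)=e^{\cos x}$. This function is even, $2\pi$-periodic, $e$-Lipschitz and at most $e$. For $n\ge1$ and $u\in\{0,1\}^n$, put
$$F_u(j)=\sum_{i=1}^n(2u_i-1)\,\kappa(j-i),\qquad \Delta=(2n)^{-84n}.$$

**Lemma A.4.** *If $u,w\in\{0,1\}^n$ are distinct, then $|F_w(j)-F_u(j)|\ge\Delta$ for some $j\in\{1,\dots,n\}$.*

**Recovering the input.** Let each input symbol increment a counter, so that the program knows $n$. If $n=0$, there is nothing to recover. Otherwise put $\nu=n\lceil\log_2(2n)\rceil$ and $b=C\nu$, for a large integer constant $C$. The program computes $b$ by position $2^b$ and applies Lemma A.3 to the following controller.

The controller first finds a positive integer $p=2^{O(\nu)}$ with $\|p\|\le\Delta/4$. By Lemma A.2 this can be done in space $O(\nu)$. Let $\gamma=\kappa(0)-\kappa(p)$. For $0\le x\le1$ we have $x^2/3\le1-\cos x\le x^2/2$, and hence $\|p\|^2/3\le\gamma\le2\|p\|^2$. Together with (1), this gives
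$$2^{-O(\nu)}\le\gamma\le\Delta/2, \tag{4}$$
where the implied constant does not depend on $C$.

For $u\in\{0,1\}^n$, $1\le j\le n$ and $s\in\{-1,1\}$, the *test* $(u,j,s)$ consists of the following requests.

1. Issue $\operatorname{write}(i,1-2u_i)$ for $i=1,\dots,n$.
2. Issue $\operatorname{write}(j,s)$ and $\operatorname{write}(j+p,-s)$.
3. Issue $\operatorname{read}(j)$. The test is passed if the answer is $s$.
4. Repeat the $n+2$ writes with opposite signs.

The controller outputs the first $u$ that passes all its $2n$ tests, or an arbitrary word if none does. It uses space $O(b)$ and at most $\rho=2^n\cdot2n(2n+5)$ requests. So it meets our requirements when $C$ is large.

**Correctness.** Give input position $i$ the address $i$, and give each written mark the address of its request. Suppose the read of test $(u,j,s)$ takes place at position $t$. For a mark at position $t'$ with address $j'$, Lemma A.3 gives
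$$|\kappa(t-t')-\kappa(j-j')|\le 2e\,2^{-b}.$$
Replace each $\kappa(t-t')$ by $\kappa(j-j')$ in the numerator of (3). This changes the numerator by at most $2e(n+\rho)2^{-b}$. After the replacement, the marks of earlier tests cancel in pairs, and what remains is
$$F_w(j)-F_u(j)+s\gamma. \tag{5}$$

The denominator of (3) is at most $et$. The read therefore reports the sign of the numerator whenever its absolute value exceeds $e/t$, and $e/t\le e\,2^{-b}$. By (4), we can choose $C$ so that $3e(n+\rho)2^{-b}<\gamma$ for all $n\ge1$. The read then reports the sign of (5) whenever (5) has absolute value at least $\gamma$.

If $u=w$, then (5) equals $s\gamma$, and every test is passed. If $u\ne w$, take $j$ from Lemma A.4 and take $s$ opposite in sign to $F_w(j)-F_u(j)$. Then (5) has sign $-s$ and absolute value at least $\Delta-\gamma\ge\gamma$, so this test fails. Hence the controller outputs $w$ in every execution, by position $2^{O(\nu)}$.

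**Final step.** The program now simulates $M$ on $w$ with count instructions, and accepts or rejects when $M$ does. If $M$ halts in space $S$, it makes $2^{O(S+n)}$ steps, each costing $2^{O(S+n)}$ instructions. Lemma A.1 turns this program into the required decoder. ∎

#### A.1.3 Proofs of the lemmas

**Proof of Lemma A.1.** The vocabulary consists of $0$, $1$, $\#$ and the pairs $(g,s)$, where $g$ is a count, write or read and $s=\pm1$. The token $(g,s)$ *carries* the instruction $g^s$, and $\#$ carries the initial instruction. A token is accepting or rejecting if the instruction it carries is.

Suppose there are $k$ counters. Let $f(x)$ be the one-hot vector of $x$ followed by $k+1$ zeros, which we index by $0,\dots,k$. The embeddings are linearly independent, so we may prescribe the three matrices token by token.

- $W_Qf(x)=(1,0)$ if $x$ carries a read, and $W_Qf(x)=0$ otherwise.
- $W_Kf(x)=(1,0)$ if $x\in\{0,1\}$ or $x$ carries a write, and $W_Kf(x)=0$ otherwise.
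- $W_Vf(x)$ vanishes on the one-hot coordinates. Coordinate $0$ is the sign with which $x$ marks its position, or $0$ if it makes no mark. Coordinates $1,\dots,k$ are the counter increments of $x$. For $x=\#$ we subtract $1/2$ from each of these increments.

The input of $\Phi$ is then the one-hot vector of $x_t$ followed by a vector $(z_0,\dots,z_k)$. Each $|z_i|$ is at most the largest absolute entry $B$ of a value vector.

If $x_t$ does not carry a read, all scores vanish. For $i\ge1$ we then have $z_i=(C_i-1/2)/t$, where $C_i$ is the current value of counter $i$. If $x_t$ carries a read, the score is $\cos(t-j)$ at marked positions and $0$ elsewhere, so $z_0=a_t$.

Let $i(g)$ be the counter tested by $g$, with $i(g)=0$ for a read. Give the tokens $0,1,\#$ logit zero, and give $(g,s)$ the logit
$$(2B+2)\cdot[x_t\text{ carries }g]+2s\,z_{i(g)}.$$
This defines a linear map $\Phi$.

Suppose $x_t$ carries $g$. One of the tokens $(g,\pm1)$ has logit at least $2B+2$, while every token outside this pair has logit at most $2B$. So a $2$-run must choose from this pair. The two logits differ by $4|z_{i(g)}|$. For a count or a write this is at least $2/t>t^{-2}$, and the correct successor is chosen. For a read, the sign of $a_t$ is followed whenever $|a_t|>t^{-2}$. ∎

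**Proof of Lemma A.2.** By the pigeonhole principle, some integer $1\le p\le7L$ has $\|p\|\le2\pi/(7L)<1/L$. By (1), $\|p\|\ge(7L)^{-41}$. Start at the first of the given integers and repeatedly add $p$. Modulo $2\pi$, this moves around the circle in one direction, in steps of length $\|p\|$. It comes within $1/L$ of zero after at most $7(7L)^{41}$ steps. The total amount added is at most $7(7L)^{42}<(8L)^{43}$. ∎

**Proof of Lemma A.3.** The position advances while the program computes. We must therefore find a good period $q$ in $O(q)$ instructions, and the block simulation makes this possible. All estimates below hold for sufficiently large $b$.

The subprogram has its own work counters. On entry they hold values $O(2^b)$, so they can be cleared by position $2^{2b}$. The controller halts in space $O(b)$, so it makes $2^{O(b)}$ steps between consecutive requests. Simulating all its steps, and copying every address into a counter, costs at most $2^{c_1b}$ instructions in total for some constant $c_1$.

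*Finding the period.* Let $h$ be an integer constant to be chosen. A Turing machine tries $q=2^{hb},2^{hb}+1,\dots$ in turn. It estimates $\|q\|$ to within $2^{-3b-2}$ and stops at the first estimate that is at most $3\cdot2^{-3b-2}$. By Lemma A.2 with $L=2^{3b+1}$, it stops within $2^{43(3b+4)}$ trials. The result satisfies
$$2^{hb}\le q\le2^{O(b)},\qquad\|q\|\le2^{-3b}.$$

This machine uses $O(hb)$ cells over a fixed alphabet, and $(hb)^{O(1)}$ steps per trial. By the block simulation, performing the search and reading out the digits of $q$ cost at most $2^{c_2b}$ instructions, where $c_2$ does not depend on $h$. Only the threshold $b_0$ does. Fix $h\ge\max(2,c_1,c_2)$, so that each cost so far is at most $q$.

Horner's rule moves $q$ into a single counter in $O(q)$ further instructions, because doubling a counter of value $y$ costs $O(y)$. Thus $q$ is available by position $c_3q$ for an integer constant $c_3$. Put $H=c_3+10$.

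*Waiting.* The subprogram has a work counter $\tau$. One more counter, which is never cleared, always holds $\tau-t$. To maintain it, every input symbol and every instruction of the whole program adds to it its increment of $\tau$, minus one.

Consider an instruction that leaves $\tau$ unchanged and repeats while $\tau-t\ge1$. If it is reached no later than position $\tau$, it is executed for the last time at position $\tau$. Also, two loops of $q$ instructions add $Hq$ to $\tau$ while preserving $q$. The first moves $q$ to an auxiliary counter and adds $H$ to $\tau$ at each step, and the second moves $q$ back.

*Serving requests.* For the $r$-th request, with address $j$, the subprogram does the following.

1. It simulates the controller up to that request and puts $j$ in a counter.
2. It raises $\tau$ to $rHq-1$ and waits until position $\tau$.
3. It counts $j$ down to zero in exactly $j$ instructions.
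4. It executes the read or write, at position $t=rHq+j$.

No deadline is missed. The first wait starts by position $(c_3+4)q$. For $r>1$, the previous request was served by position $(r-1)Hq+q$, so the next wait starts by position $(r-1)Hq+5q$.

Finally, $t\ge q\ge2^b$, and
$$\|t-j\|\le rH\|q\|\le2^bH\,2^{-3b}\le2^{-b}.$$
The subprogram finishes by position $(2^b+1)Hq=2^{O(b)}$. ∎

**Proof of Lemma A.4.** Expanding $\kappa(x)=\exp(e^{\mathrm ix}/2)\exp(e^{-\mathrm ix}/2)$ gives an absolutely convergent series $\kappa(x)=\sum_{k\in\mathbb Z}c_ke^{\mathrm ikx}$. All $c_k$ are positive, and $c_k\ge2^{-k}/k!\ge(2n)^{-n}$ for $0\le k<n$.

Put $y_j=2(w_j-u_j)$ and $\hat y(k)=\sum_{j=1}^ny_je^{\mathrm ikj}$. Then
$$\sum_{j=1}^ny_j\big(F_w(j)-F_u(j)\big)=\sum_{j,l=1}^ny_jy_l\,\kappa(j-l)=\sum_{k\in\mathbb Z}c_k|\hat y(k)|^2. \tag{6}$$

Choose $l$ with $y_l\ne0$, and let
$$P(z)=\prod_{j\le n,\ j\ne l}(z-e^{\mathrm ij})=\sum_{k=0}^{n-1}p_kz^k.$$
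We have $\sum_k|p_k|\le2^{n-1}$ and $\sum_kp_k\hat y(k)=y_lP(e^{\mathrm il})$. By (1), each factor of $P(e^{\mathrm il})$ satisfies
$$|e^{\mathrm il}-e^{\mathrm ij}|\ge\tfrac2\pi\|l-j\|\ge\tfrac12n^{-41}.$$
Hence some $0\le k<n$ has $|\hat y(k)|\ge(4n^{41})^{-(n-1)}\ge(2n)^{-41n}$.

The right side of (6) is therefore at least $(2n)^{-83n}$. The left side is at most $2n\max_j|F_w(j)-F_u(j)|$, and the lemma follows. ∎

### A.2 Proof of Proposition 3.1

Without positions, the logits depend only on the last token and on the number of occurrences of each token. The prompt always ends in $\#$, so permuting the input maps $c$-runs to $c$-runs. A recognized language is thus closed under permutations. It is recursively enumerable because a Turing machine can generate a $c$-run by approximating the logits to within $t^{-c}/2$.

Conversely, let $M$ recognize a language closed under permutations. Let the input symbols $0$ and $1$ increment two different counters. A program with only count instructions builds the sorted input from these counters and simulates $M$ on it. The decoder of Lemma A.1 then has $W_Q=0$, so its frequency can be set to zero. ∎

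### A.3 Proof of Proposition 3.2

Suppose a decoder recognizes the language with constant $c$, and let $\lambda$ be its smallest slope. In each head, the weight of position $1$ is $O(e^{-\lambda t})$ times the weight of position $t$. Since $\Phi$ is Lipschitz, changing the first token changes the logits by $O(e^{-\lambda t})$. For large $n$, this is at most $t^{-c}/2$ for all $t>n$. Take a greedy run on $10^{n-1}$ and change its first token to $0$. The result is an accepting $c$-run on $0^n$, a contradiction. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We may assume that $\varepsilon\le1$. At polynomial cost, we may also assume that $M$ has a single one-way infinite tape. We regard a halting configuration as repeating forever.

**Stages.** The program works in stages. A stage has a parameter $N=2^k$, where $k$ exceeds a sufficiently large constant, and it starts at a position at most $N$. In particular $n<N$. The stage applies Lemma A.3 with $b=\lceil500/\varepsilon\rceil k$ to a controller that fills in the tableau of the first $N$ steps of $M$.

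The tableau has $N+1$ rows of $N+1$ cells, and each cell is encoded by a constant number of signs. A cell in the first row is determined by its index, by $n$ and by at most one input symbol. Every later cell is determined by at most three cells of the previous row.

Give the signs of the tableau consecutive addresses starting at $N+1$. These addresses are at most $N^3$. The controller goes through the cells row by row. For each cell it reads the signs on which the cell depends, using address $i$ for input symbol $i$, and writes the signs of the cell. It also notes whether a halting state occurs. This takes $O(N^2)$ requests and space $O(b)$.

**Every read is correct.** Give each mark made before the stage its own position as its address. Then all marks have distinct addresses in $[1,N^3]$, and each mark lies within $2^{-b}$ of its address modulo $2\pi$. By (1), distinct addresses are at distance at least $\delta=N^{-123}$ modulo $2\pi$.

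Consider a read of address $j$ at position $t$. A mark with this address exists. Since $2^{1-b}\le\delta/4$, that mark is within $\delta/4$ of $t$ modulo $2\pi$, and every other mark is at distance at least $3\delta/4$. Unmarked positions have score $0\le\cos(3\delta/4)$. The score of the required mark therefore exceeds all other scores by at least
$$\cos(\delta/4)-\cos(3\delta/4)=2\sin(\delta/2)\sin(\delta/4)\ge\delta^2/10.$$

Since $t\ge2^b$, we have $t^{\varepsilon/2}\ge N^{250}\ge10/\delta^2$. After scaling by $\beta(t)\ge t^\varepsilon$, the gap is at least $t^{\varepsilon/2}$. The total weight of the other positions, relative to the required mark, is thus at most $t\exp(-t^{\varepsilon/2})\le1/4$. That mark receives at least $4/5$ of the attention, so $a_t$ has its sign and $|a_t|\ge3/5>t^{-2}$. With hard attention it receives all of the attention.

**Running time.** The first stage uses $k=2\lceil\log_2(n+2)\rceil+k_0$ for a large constant $k_0$. Its parameters are computed in $O(n+k_0)$ instructions, so it starts by position $2^k$.

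By Lemma A.3, there is an integer constant $c'\ge2$ such that a stage ends by position $2^{c'k}$, including the $O(k)$ instructions that update its parameters. If the stage found a halting state, the program accepts or rejects accordingly. Otherwise it starts a stage with $k$ replaced by $c'k$.

If $M$ never halts, neither does the program. If $M$ halts after $T$ steps, the last stage is either the first one or has $N\le T^{c'}$. It ends by position $N^{c'}=(n+T+2)^{O(1)}$. Lemma A.1 completes the proof. ∎

### B.2 Proof of Theorem 4.2

For a string $x=x_1\cdots x_t$, a token $a$ and $k\in\mathbb Z^m$, put
$$S_{a,k}(x)=\sum_{j\le t,\ x_j=a}e^{\mathrm ij\langle k,\theta\rangle}.$$

**Lemma B.1.** *Fix a one-layer decoder with finite $\beta$, and fix $c\ge1$. There is a constant $C\ge 1$ such that the following holds for all $T\ge2$, with $r=\lceil C(\beta(T)+\log_2T)\rceil$. For $t\le T$, the logits on $x_1\cdots x_t$ can be computed to within $T^{-c}/4$ from $t$, $x_t$ and any approximations, with error at most $2^{-r}$, of the sums $S_{a,k}(x)$ for $a\in\Gamma$ and $k\in\{-r,\dots,r\}^m$.*

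*Proof.* Fix a head, $t$, $x_t$ and a token $a$. At positions $j$ with $x_j=a$, the scaled score $\beta(t)s(t,j)$ is a linear combination of the functions $e^{\pm\mathrm ij\theta_l}$. Its coefficients do not depend on $j$. Their absolute values sum to at most $A=\Lambda\beta(T)$, for a constant $\Lambda$ that depends only on the decoder.

Replace the exponential by its Taylor polynomial of degree $r$. If $r\ge2eA$, the error at each position is at most $e^AA^{r+1}/(r+1)!\le e^A2^{-r}$. The result is a linear combination of the functions $e^{\mathrm ij\langle k,\theta\rangle}$ with $k\in\{-r,\dots,r\}^m$, and the absolute values of its coefficients sum to at most $e^A$. The given data therefore determine
$$Z_a=\sum_{j\le t,\ x_j=a}e^{\beta(t)s(t,j)}$$
to within $(T+1)e^A2^{-r}$.

The head outputs $\sum_aZ_aW_Vf(a)/\sum_aZ_a$. This vector is bounded, and the denominator is at least $e^{-A}$. For large $C$, we thus obtain the output to within $O(Te^{2A}2^{-r})$. There are finitely many heads and $\Phi$ is Lipschitz, so the same bound holds for the logits. It is at most $T^{-c}/4$ when $C$ is large enough. ∎

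Suppose now that the decoder decides EQ with constant $c$. Put $T=T(2n)$, so that $T>2n$, and take $r$ from the lemma. For $u\in\{0,1\}^n$, round the real and imaginary parts of the $O(r^m)$ sums $S_{a,k}(u)$ down to multiples of $2^{-r-1}$. Each sum has absolute value at most $n\le2^r$, so there are $2^{O(r^{m+1})}$ possible results.

Assume that two words $u\ne u'$ give the same result. For every nonempty continuation $y$, the sums for $uy$ and $u'y$ differ by at most $2^{-r}$, since $y$ contributes the same terms to both. By Lemma B.1, the logits on these two strings differ by at most $T^{-c}/2$ as long as their length is at most $T$.

Take a greedy run on $uu$ and replace its first $n$ tokens by $u'$. Each generated token still has a logit within $T^{-c}\le t^{-c}$ of the largest. We obtain an accepting $c$-run on $u'u\notin\mathrm{EQ}$, a contradiction. Hence $2^n\le2^{O(r^{m+1})}$, which is the claimed bound. ∎

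### B.3 Proof of Corollary 4.3

Theorems 3.3 and 4.1 show that minimal decoders decide all of PSPACE and P within the respective bounds. It remains to prove the upper bounds for arbitrary one-layer decoders. Let $T$ be the bound on the number of steps, and let $c$ be the constant of Definition 2.2.

For (1), the parameter $r$ of Lemma B.1 is polynomial in $n$. A Turing machine stores the position, the last token and the $O(r^m)$ sums $S_{a,k}$. It computes each new term of a sum to within $2^{-r}/T$, so the accumulated error is at most $2^{-r}$. The frequencies are computable in polynomial time, so the formulas in the proof of Lemma B.1 can be evaluated to within a further $T^{-c}/4$ in polynomial space. Choosing the largest approximate logit at each step yields a $c$-run, and the machine returns its answer.

For (2), the machine stores the whole run, which has polynomial length. The exponentials in (2) lie between $e^{-O(t)}$ and $e^{O(t)}$. The logits can therefore be computed to within $t^{-c}/2$ in time polynomial in $t$, and choosing the largest one again yields a $c$-run. ∎
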